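\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\NAE}{\mathrm{NAE}}
\newcommand{\Hol}{\mathrm{Holant}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
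\begin{document}

\title{Counting solutions modulo $k$ to bounded-occurrence Generalised Satisfiability Problems, for odd $k$ or with one constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faben classified the complexity of counting the solutions of a Generalised Satisfiability Problem modulo an integer $k$, and Guo, Huang, Lu and Xia extended the classification to weighted constraints. In both theorems a variable may occur any number of times.

We prove a dichotomy for every bound $d\geq 2$ on the number of occurrences and every finite set of $\ZZ_k$-weighted Boolean constraints. When $k$ is odd there is no further hypothesis. When $k$ is even we assume that one of the two constants is available. Each such problem is solvable in polynomial time or is $\#_p$P-hard for a prime $p$ dividing $k$. The main step is a dichotomy for Boolean Holant problems modulo any $k$, assuming only a non-isotropic unary function modulo each prime factor. At $d=2$ the odd moduli cease to behave alike, even for unweighted relations: counting solutions to monotone not-all-equal 3-SAT is easy modulo the powers of $5$ and hard modulo every other odd $k>1$.
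\end{abstract}

\section{Introduction}\label{SectionIntro}

A count which is hard to find exactly may be easy to find modulo an integer. Valiant showed that the permanent can be computed modulo any fixed power of two \cite{Val79}. He later found a planar satisfiability problem, in which each variable occurs twice, that is $\oplus$P-complete but easy modulo $7$ \cite{Val06}.

The Generalised Satisfiability Problems of Schaefer \cite{Sch78} are a natural place to look for such behaviour systematically. Creignou and Hermann \cite{CH96} proved that exact counting is \#P-complete unless all the relations are affine. Faben \cite{Fab08} proved that passing to a modulus $k$ adds just one easy case, namely $k=2$ with relations closed under complement. Guo, Huang, Lu and Xia \cite{GHLX11} extended his theorem to constraints with weights in $\ZZ_k$. Over larger domains, Bulatov and Kazeminia have treated graph homomorphisms modulo a prime \cite{BK22}, and three-element and conservative domains \cite{BK25}.

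None of these classifications limits the number of occurrences of a variable. With two occurrences we arrive at the Holant problems of Cai, Lu and Xia \cite{CLX09}. These include all the unrestricted Boolean problems, since equality constraints can be used to copy variables, and they also include problems such as counting perfect matchings. Over the complex numbers, Boolean Holant problems with constants were classified by Backens \cite{Bac18}, following \cite{CHL12,CLX18}, and Liu, Meng and Wang have recently removed the need for constants \cite{LMW26}. Those hardness results do not pass to a fixed modulus, where polynomial interpolation is unavailable and some hard problems become easy. The closest modular result that we know in the literature is the dichotomy of Guo, Lu and Valiant \cite{GLV13}, which is for the modulus $2$ and for symmetric constraints.

We therefore ask what becomes of Faben's theorem when each variable may occur at most $d$ times. Theorem \ref{Main} answers this for every $d\geq2$ and for arbitrary weighted constraints, provided that $k$ is odd or that one constant is available. Under this proviso, three occurrences already give all the hardness of the unrestricted problem. With two occurrences there are five easy families, and an unweighted relation can be easy modulo one odd prime and hard modulo all the others. The case $d=2$ comes from Theorem \ref{HolantThm}, which in particular classifies Boolean Holant problems with constants modulo every integer. We do not classify bounded-occurrence problems for even $k$ without a constant. Example \ref{EvenEx} shows that further easy cases arise there.

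Several ideas come from the earlier work. The plan of passing to three or four arguments, separating ternary functions into two types and then simulating an unrestricted problem is that of \cite{CHL12,CLX18,Bac18}. Four of our easy families are analogues of families found there, and the fifth extends the matching family of \cite{GLV13}. As in \cite{GHLX11}, finiteness takes the place of interpolation: an invertible matrix over a finite field has finite order, so a gadget for the matrix yields a gadget for its inverse.

\section{The problems $\#_k\SAT_d$}\label{SectionProblems}

Following \cite{Fab08}, $\#_k$P is the class of functions obtained by reducing a \#P function modulo $k$. Hardness always refers to polynomial time Turing reductions.

\begin{defn}
Let $\cF$ be a finite set of functions $f:\{0,1\}^n\to\ZZ_k$, of any arities. An $\cF$-formula is a finite list of constraints, each applying a member of $\cF$ to a tuple of variables. Its \emph{summand} is the product of the constraints, regarded as a function of the variables that occur. Its \emph{value} is the sum of the summand over all assignments.

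The problem $\#_k\SAT_d(\cF)$ asks for the value of a formula in which each variable occurs at most $d$ times. The problem $\Hol(\cF)$ asks for the value of a formula in which each variable occurs exactly twice. Occurrences are counted with multiplicity.
\end{defn}

We use the same definitions for functions with values in any other finite commutative ring. A relation is identified with its indicator function, a unary function with a vector and a binary function with a matrix. The \textbf{constants} are $\Delta_0=(1,0)$ and $\Delta_1=(0,1)$. We write $\delta_x$ for the indicator of the point $x$, $\bar x$ for the complement of $x$, $\ee_i$ for the $i$th unit point, and $\EQ_n=\delta_{\zero}+\delta_{\one}$ for equality of arity $n$. The weight $|x|$ of a point is its number of ones. Note that $\EQ_1=(1,1)$, and that $\#_k\SAT_2(\cF)$ is equivalent to $\Hol(\cF\cup\{\EQ_1\})$.

A \textbf{gadget} over $\cF$ is a function obtained from a formula with at most two occurrences of each variable, by summing over the variables that occur twice. Gadgets may be added to $\cF$ without changing the complexity of either problem. To \emph{apply} a unary function to an argument is to multiply by it and sum over that argument. To \emph{join} two arguments is to identify them and sum. We may also join them \emph{through} a matrix, by joining each to one argument of the matrix.

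Now fix a prime $p$ and let $K$ be the algebraic closure of $\FF_p$. A finite set of $K$-valued functions takes its values in a finite field. We regard a function of arity $n$ as an element of $(K^2)^{\otimes n}$, and tensor products may be taken over any partition of the arguments. Joining corresponds to the bilinear form $u\cdot v=u(0)v(0)+u(1)v(1)$. A vector $u$ is \textbf{isotropic} if $u\cdot u=0$, and $u^\perp$ denotes the line orthogonal to a non-zero $u$.

For $T\in\mathrm{GL}_2(K)$, let $f_T=(T^{-1})^{\otimes n}f$ be the coordinates of $f$ in the basis formed by the columns of $T$, and put
\[
\cF_T=\{f_T: f\in\cF\}\cup\{T^\top T\}.
\]
Given an instance of $\Hol(\cF)$, replace each $f$ by $f_T$, and replace each variable by two variables linked by the constraint $T^\top T$. This instance of $\Hol(\cF_T)$ has the same value; it is Valiant's holographic transformation \cite{Val08}.

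We need four sets of functions, each containing the zero functions. A support is \textbf{affine} if it is the solution set of a linear system over $\FF_2$.
\begin{itemize}
\item $\cT$ consists of the tensor products of functions of arity at most two.
\item $\cP$ consists of the scalar multiples of products of unary functions, binary equalities and binary disequalities. Here the factors may share variables.
\item $\cA$ consists of the functions with affine support which on that support equal $c\prod_i\lambda_i^{x_i}\prod_{i<j}\mu_{ij}^{x_ix_j}$, where $\lambda_i^4=\mu_{ij}^2=1$.
\item $\cM$ is defined only for $p=2$. A non-zero member $f$ is given by a base point $z$ and a family $\cE$ of one- and two-element subsets of $\{1,\ldots,n\}$. The value $f(z+x)$ is the parity of the number of partitions of $\{i:x_i=1\}$ into members of $\cE$. These are the binary delta-matroids of Bouchet \cite{Bou88}.
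\end{itemize}

A \textbf{cube} of $f$ is an affine map $\varphi=(\varphi_1,\ldots,\varphi_n):\FF_2^3\to\FF_2^n$, not necessarily injective, with image in the support of $f$. For such a map put
\[
\kappa(f,\varphi)=\prod_{\omega\in\FF_2^3}f(\varphi(\omega))^{(-1)^{|\omega|}}.
\]
The next definition plays the part of the affine and local affine families of \cite{CLX18}.

\begin{defn}
A set $\cG$ of functions with affine supports is \emph{twisted affine} if there is a map $\chi$ from the affine functions $\FF_2^3\to\FF_2$ to $\{\pm1\}\subseteq K$, equal to $1$ on the two constant functions, such that $\kappa(f,\varphi)=\prod_i\chi(\varphi_i)$ for every $f\in\cG$ and every cube $\varphi$ of $f$.
\end{defn}

\begin{defn}\label{DefnEasy}
Let $p$ divide $k$. A set $\cF$ is \emph{$p$-easy} if, after reduction modulo $p$, it satisfies one of the following.
\begin{itemize}
\item[(i)] $\cF\subseteq\cT$.
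\item[(ii)] $\cF_T\subseteq\cP$ for some $T\in\mathrm{GL}_2(K)$.
\item[(iii)] $\cF_T$ is twisted affine for some $T\in\mathrm{GL}_2(K)$.
\item[(iv)] For some $T$ with $T^\top T=\mat0110$, each $f_T$ with $f\in\cF$ is a tensor product of functions supported on points of weight at most one.
\item[(v)] $p=2$ and $\cF\subseteq\cM$.
\end{itemize}
\end{defn}

\section{Preliminaries}\label{SectionPrelims}

This section contains the algorithms, followed by three structural lemmas for use in the hardness proofs. The algorithms need no assumption about unary functions.

\begin{thm}\label{Algorithm}
If $\cF$ is $p$-easy for every prime $p$ dividing $k$, then $\Hol(\cF)$ is in FP.
\end{thm}

We first describe $\cA$ in terms of cubes. Let $f$ be non-zero with affine support, and choose a set of free coordinates parametrising the support. As a function of these coordinates, $f$ becomes a nowhere-zero function $g$, which has a unique expression
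\begin{equation}\label{Moebius}
g(x)=c\prod_{S\neq\emptyset}\mu_S^{\,\prod_{i\in S}x_i}.
\end{equation}
If $D_ig(x)=g(x+\ee_i)/g(x)$, then $\mu_S$ is the value at $\zero$ of $(\prod_{i\in S}D_i)g$.

\begin{lem}\label{Cubes}
A function $f$ with affine support is in $\cA$ if and only if $\kappa(f,\varphi)=1$ for all its cubes. In that case, in \eqref{Moebius}, $\mu_{\{i\}}^4=\mu_{\{i,j\}}^2=1$ and $\mu_S=1$ for $|S|\geq3$. In particular, every subset of $\cA$ is twisted affine.
\end{lem}
\begin{proof}
Regard the values of $\varphi_i$ as the integers $0$ and $1$. Then $\sum_\omega(-1)^{|\omega|}\varphi_i(\omega)$ is $0$ or $\pm4$, and $\sum_\omega\varphi_i(\omega)\varphi_j(\omega)$ is even. So $\kappa=1$ on $\cA$.

Conversely, if $\kappa=1$ then $D_iD_jD_lg=1$ for all $i,j,l$, distinct or not. Hence $\mu_S=1$ for $|S|\geq3$. The identity $D_iD_ih=(D_ih)^{-2}$ gives the other two conditions.
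\end{proof}

\begin{proof}[Proof of Theorem \ref{Algorithm}]
By the Chinese remainder theorem we may take $k=p^e$. Let $T$ be as in Definition \ref{DefnEasy}, with $T=I$ in cases (i) and (v). Choose a finite subfield $\FF$ of $K$ containing the entries of $T$, a square root of $-1$ and all the coefficients needed to exhibit the easy case. Let $R\supseteq\ZZ_{p^e}$ be the Galois ring of characteristic $p^e$ with $R/pR=\FF$. The reduction map has a multiplicative section $\tau:\FF\to R$, the Teichm\"uller lift.

Lift $T$ to an invertible matrix over $R$ and transform the instance by it. Each constraint $h$ of the new instance reduces modulo $p$ to a member $h_0$ of $\cF_T$. In cases (i)--(iv) put $\tilde h=\tau\circ h_0$. In case (v) let $\tilde h$ be the integer which counts the partitions in the definition of $\cM$, or zero if $h_0=0$. In all cases
\[
h=\tilde h+p\sum_x r_x\delta_x\qquad\text{with } r_x\in R.
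\]
Expand the product of the constraints and discard the multiples of $p^e$, as is done for prime powers in \cite{GHLX11}. Since $e$ is fixed, polynomially many terms remain. Each is a known multiple of a Holant instance whose constraints are functions $\tilde h$ and $\delta_x$. It suffices to evaluate such instances over $R$.

\begin{description}
\item[Cases (i) and (ii)] In case (i), splitting the constraints into their factors leaves paths and cycles, which are evaluated by multiplying matrices. In case (ii), the equalities and disequalities divide the variables into independent classes, each with at most two assignments.

\item[Case (iii)] Let $W$ be the summand modulo $p$, so that the summand over $R$ is $\tau\circ W$. The support of $W$ is affine and can be found by Gaussian elimination. The functions $\delta_x$ satisfy the twisted affine identity for any $\chi$. Since each variable occurs twice, every cube $\psi$ of $W$ has $\kappa(W,\psi)=\prod_j\chi(\psi_j)^2=1$.

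So $W\in\cA$ by Lemma \ref{Cubes}, and we can read off its coefficients in \eqref{Moebius} from the points of weight at most two in the free coordinates. If $p=2$, then $W$ is constant on its support. If $p$ is odd, the value is $\tau(c)$ times the image in $R$ of a Gaussian integer $\sum_x \mathrm{i}^{L(x)}(-1)^{Q(x)}$, with $L$ linear and $Q$ quadratic, under $\mathrm{i}\mapsto\tau(\sqrt{-1})$. Such sums can be computed exactly in polynomial time \cite{CLX14}.

\item[Case (iv)] Where a linking disequality has been replaced by some $\delta_x$, substitute the fixed values. Form a multigraph whose vertices are the tensor factors of the non-linking constraints and whose edges are the remaining disequalities. An assignment with non-zero summand gives each edge to one of its ends, and gives each vertex at most one edge. A tree has one such allocation for each choice of the vertex that receives nothing. A connected graph with one cycle has two, and any other connected graph has none. So each component can be evaluated by listing them.

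\item[Case (v)] We may assume that no constraint is zero. Each $\delta_x$ counts partitions with base point $x$ and $\cE=\emptyset$. Make a vertex for each argument of each constraint, and an edge for each pair in its family $\cE$. Let $Y$ be the set of vertices that are singletons in these families. Connect the two vertices belonging to a variable by a new path, of length three if their base point coordinates agree and of length two otherwise. Let a vertex be matched along its path exactly when its variable equals its base point coordinate. This identifies the value with the number of matchings that cover every vertex outside $Y$.

If $Y=\{y_1,\ldots,y_r\}$ is non-empty, add triangles $a_jb_jc_j$, edges $y_ja_j$, and edges $c_jb_{j+1}$ for $j<r$. A matching can be completed inside a triangle exactly when an odd number of its vertices are matched outside it, and the completion is then unique. So each of our matchings extends to exactly one perfect matching, either of this graph or of this graph with a pendant vertex attached to $c_r$.

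It remains to count perfect matchings modulo $2^e$. This is known to be easy \cite{Val79,HN18}, and we recall a reason. Place the vertices on a line and let $C(M)$ be the set of crossing pairs of edges in a perfect matching $M$. Then
\[
1=(-1)^{|C(M)|}\sum_{S\subseteq C(M)}(-2)^{|S|},
\]
and only sets with $|S|<e$ matter. For a fixed set $S$ of crossing pairs, the sum of $(-1)^{|C(M)|}$ over the perfect matchings containing all edges of $S$ is zero or a Pfaffian, obtained by deleting the other edges which meet them.\qedhere
\end{description}
\end{proof}

All our hardness results rest on the following case of Faben's theorem.

\begin{thm}[\cite{Fab08}]\label{Faben}
Let $p$ be prime and let $R$ be a Boolean relation which is not affine. Then computing the value modulo $p$ of an $\{R,\Delta_0,\Delta_1\}$-formula, with no bound on occurrences, is $\#_p$P-hard.
\end{thm}

For weights in $\FF_p$ the next lemma is essentially in \cite{GHLX11}. Our changes of basis leave the prime field, so we give a proof.

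\begin{lem}\label{Weighted}
Let $\cD$ be a set of $K$-valued functions which contains $\Delta_0$ and $\Delta_1$. Suppose it is closed under scalar multiples, permutation of arguments, products with shared variables and summation over a variable. If $\cD$ contains no non-affine relation, then $\cD\subseteq\cP$ or $\cD\subseteq\cA$.
\end{lem}
\begin{proof}
A suitable pointwise power of a function is the indicator of its support, so all supports are affine. Similarly $\cD$ contains the reciprocals of its nowhere-zero members.

Let $M\in\cD$ be a nowhere-zero matrix, with cross ratio $c=M_{00}M_{11}/(M_{01}M_{10})$. We claim that $c=\pm1$. Dividing by unary restrictions of $M$, we may take $M=\mat111c$. If $c\neq1$, then $M^{-1}$ is a matrix power of $M$, and its second row puts $(1,-1)$ in $\cD$. The matrix
\[
M\diag(1,-1)M=\mat{0}{1-c}{1-c}{1-c^2}
\]
has affine support only if $c^2=1$, which proves the claim.

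Let $f\in\cD$ be non-zero. Summing over its dependent coordinates gives $g\in\cD$ as in \eqref{Moebius}. Each factor of \eqref{Moebius} is a product of restrictions of $g$ and their reciprocals, so it lies in $\cD$. The claim shows that $\mu_S=\pm1$ for $|S|\geq2$. If $\mu_S\neq1$ with $|S|\geq3$, then $p$ is odd and $(-1)^{xyz}\in\cD$. Summing over $z$ gives a support with three points, which is impossible.

Now suppose that some $f\in\cD$ is not in $\cP$. One possibility is that $\mu_S=-1\neq1$ for a pair $S$, and then $\sum_w(-1)^{w(x+y+z)}\in\cD$. The other is that some dependent coordinate involves at least two free ones. In that case take the indicator of the support, fix the other free coordinates and sum over the other dependent ones. Either way $\cD$ contains a relation $x+y+z=a$ over $\FF_2$. Applying $(1,\lambda)\in\cD$ to $z$, where $\lambda\ne0$, gives cross ratio $\lambda^{\pm2}$, so $\lambda^4=1$. Hence $\cD\subseteq\cA$.
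\end{proof}

A \textbf{generalised equality} is a function whose support is a pair $\{x,\bar x\}$. A \textbf{doubled matrix} is a function of arity four which, up to the order of its arguments, equals $N(x_1,x_3)$ when $x_1+x_2=\alpha$ and $x_3+x_4=\beta$ and vanishes otherwise. Here $\alpha,\beta\in\FF_2$, and $N$ is required to be invertible. These are the same exceptional forms as arise in \cite{CLX18,Bac18}.

\begin{lem}\label{Minimal}
\begin{itemize}
\item[(a)] If $f(0,\cdot)$ and $f(1,\cdot)$ are linearly independent, then fixing some arguments other than the first gives $r\otimes\delta_y+r'\otimes\delta_{\bar y}$, where $r,r'$ are independent vectors and $y$ has length at least one.
\item[(b)] Suppose that $f\notin\cT$ has arity $n\geq4$, and that fixing any one argument to either value gives a member of $\cT$. Then $f$ is a generalised equality or a doubled matrix.
\end{itemize}
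\end{lem}
\begin{proof}
For (a), choose points $y,y'$ at least Hamming distance such that the vectors $f(\cdot,y)$ and $f(\cdot,y')$ are independent. Fix the arguments on which $y$ and $y'$ agree. The vector at any other point of the resulting subcube is a multiple of both, so it is zero.

For (b), observe that $A\otimes\delta_y+A'\otimes\delta_{\bar y}$ has no proper tensor factorisation if $A,A'$ are independent vectors, or are independent matrices with $A$ invertible. Indeed, the arguments of $y$ must lie in one factor, and a second factor would make $A,A'$ dependent or $A$ singular.

Since $f\notin\cT$, part (a) applies. If $y$ there has length at least two, the function obtained is outside $\cT$, so it is $f$ itself. Fixing $x_1=a$ gives $r(a)\delta_y+r'(a)\delta_{\bar y}\in\cT$, of arity at least three. So $r(a)r'(a)=0$ for both $a$, and $f$ is a generalised equality.

Otherwise, after reordering, some matrix $M_y=f(\cdot,\cdot,y)$ is invertible. Since $f\notin\cT$, these matrices are not all multiples of a single one. Choose $y,y'$ at least distance such that $M_y$ is invertible and $M_{y'}$ is not a multiple of it. The matrix at any other point of the subcube they span is a multiple of $M_y$ and is not invertible, so it is zero. By the observation, no argument can be fixed, and $f=M\otimes\delta_y+M'\otimes\delta_{\bar y}$.

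Fixing $x_1$ and using the observation again gives $M'=\diag(c_0,c_1)M$, where $c_0\neq c_1$. Fixing $x_2$ gives $M'=MD$ with $D$ diagonal. The rows of $M$ are thus eigenvectors of $D$ with distinct eigenvalues, so $M$ is diagonal or antidiagonal. Finally, take $a$ with $c_a\neq0$. Fixing $x_1=a$ gives $M(a,\cdot)\otimes(\delta_y+c_a\delta_{\bar y})\in\cT$. So $n=4$, and $f$ is a doubled matrix.
\end{proof}

A ternary function has \textbf{GHZ type} if it equals $\sum_{s=0,1}a_s\otimes b_s\otimes c_s$ for three bases $(a_s),(b_s),(c_s)$ of $K^2$. It has \textbf{W type}, with centre $(w_1,w_2,w_3)$, if it equals
\[
v_1\otimes w_2\otimes w_3+w_1\otimes v_2\otimes w_3+w_1\otimes w_2\otimes v_3
\]
for three bases $(v_i,w_i)$. The following is familiar over $\mathbb{C}$ \cite{DVC00}.

\begin{lem}\label{Ternary}
A ternary function $f\notin\cT$ has GHZ type or W type. Any ternary $f$ for which $\det(sf(\cdot,\cdot,0)+tf(\cdot,\cdot,1))$ is a non-zero form with two distinct projective roots has GHZ type.
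\end{lem}
\begin{proof}
Choose a basis for the last argument and write $f=M\otimes w_3+N\otimes v_3$. If there are two distinct roots, we can take both $M$ and $N$ singular. Some combination of them is invertible, so they have rank one, with different column spaces and different row spaces. This is GHZ type.

If the form is zero, all combinations have rank at most one. They then share a column space or a row space, and $f\in\cT$.

If there is a double root, take $M$ invertible and $N$ singular, so that $\det(M+tN)$ is constant in $t$. If $f\notin\cT$ then $N=w_1\otimes w_2\neq0$. Constancy of the determinant says that $M\in K^2\otimes w_2+w_1\otimes K^2$, which gives W type.
\end{proof}

\section{The dichotomy for $\#_k\SAT_d$}\label{SectionSAT}

Up to the end of Lemma \ref{CharTwo} we make the following assumptions. The set $\cF$ is finite and $\FF_p$-valued, some unary gadget over $\cF$ is not isotropic, and $\Hol(\cF)$ is not $\#_p$P-hard. Our aim is to show that $\cF$ is $p$-easy.

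A change of basis with $T^\top T=I$ preserves the values of Holant instances and conditions (i)--(iv). We may therefore assume that a non-zero multiple of $\Delta_0$ is a gadget. When $p=2$ the only non-isotropic vectors over $\FF_2$ are the constants. The change of basis then at most exchanges $0$ and $1$, so it preserves (v) and keeps $\cF$ over $\FF_2$.

By Zorn's lemma, choose a maximal set $\cS\supseteq\cF$ of $K$-valued functions such that no finite subset has a $\#_p$P-hard Holant problem. Maximality is used as follows. If for each finite $\cG\subseteq\cS$ the problem $\Hol(\cG\cup\{g\})$ reduces to the Holant problem of some finite subset of $\cS$, then $g\in\cS$. So $\cS$ is closed under gadgets and scalar multiples, and it contains $\Delta_0$ and $I=\EQ_2$. Every element of $\mathrm{GL}_2(K)$ has finite order, so the invertible matrices in $\cS$ form a group $G$, which is closed under transposition.

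We call $\cF$ \textbf{CSP-like} if it satisfies (ii) or (iii) of Definition \ref{DefnEasy}. Our first lemma is a simple instance of the tensor root argument of Lin and Wang \cite{LW18}.

\begin{lem}\label{Root}
If some non-zero $f\in\cS$ has $f(\zero)=0$, then $\Delta_1\in\cS$.
\end{lem}
\begin{proof}
Take a point of least weight in the support and apply $\Delta_0$ at its zeros. This gives a non-zero multiple of $\Delta_1^{\otimes m}$ with $m\geq1$. Joining two copies along $m-1$ arguments gives $\Delta_1\otimes\Delta_1$.

Fix a finite $\cG\subseteq\cS$. We can now evaluate the instances over $\cG\cup\{\Delta_1\}$ which use $\Delta_1$ an even number of times. If all other instances have value zero, we are done. If not, fix one with non-zero value. Adding it as a disjoint part turns any odd instance into an even one.
\end{proof}

The next two lemmas simulate formulae with unbounded occurrences. Constants are obtained in them by merging all their uses into one, as in \cite{DGJ09,Fab08}.

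\begin{lem}\label{GHZ}
Suppose $\cS$ contains a function $f=\sum_s a_s\otimes b_s\otimes c_s$ of GHZ type, and a unary $u$ orthogonal to neither $c_0$ nor $c_1$. Rescale the vectors so that $u\cdot c_0=u\cdot c_1=1$, and let $T$ have columns $c_0,c_1$. Then $\cF_T\subseteq\cP$ or $\cF_T\subseteq\cA$. In particular $\cF$ is CSP-like.
\end{lem}
\begin{proof}
Applying $u$ to the last argument gives $g=\sum_sa_sb_s^\top\in G$. The matrices $E_s=a_sb_s^\top g^{-1}$ are idempotents of trace one with $E_0E_1=E_1E_0=0$. Place three copies of $f$ in a cycle, joining the second argument of each to the first of the next through $g^{-1}$. The result is
\[
\sum_{r,s,t}\tr(E_rE_sE_t)\,c_r\otimes c_s\otimes c_t=c_0^{\otimes3}+c_1^{\otimes3}.
\]
Applying $u$ to this gives $h=TT^\top\in G$, and applying it again gives $c_0+c_1$.

Let $\cD=\{f'_T:f'\in\cS\}$. As $c_s^\top h^{-1}c_t$ is $1$ for $s=t$ and $0$ otherwise, joining through $h^{-1}$ in $\cS$ is ordinary joining in $\cD$. Since $\cD$ contains $\EQ_1$ and $\EQ_3$, it is closed under products with shared variables and under summation. It also contains $T^\top T=(h^2)_T$.

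We show that $c_0,c_1\in\cS$. In any instance, $m$ uses of $c_s$ can be replaced by a single use, joined through $h^{-1}$ to a gadget of size $O(m)$ for $c_0^{\otimes(m+1)}+c_1^{\otimes(m+1)}$. The value is linear in that single vector. So if $\cS$ has two independent unary functions, two oracle calls suffice and $c_s\in\cS$.

Suppose instead that all unary functions in $\cS$ are multiples of $\Delta_0$. Then $u$ and $c_0+c_1$ are non-zero multiples of $\Delta_0$, so $2=u\cdot(c_0+c_1)\neq0$. An instance with a single use of $c_0$ has value $u'\cdot c_0$, where $u'\in\cS$ is a multiple of $u$. This is half of $u'\cdot(c_0+c_1)$, so $c_0\in\cS$. But $c_0$ is independent of $c_0+c_1$, a contradiction.

Thus $\cD$ contains both constants. By Theorem \ref{Faben} it contains no non-affine relation, and Lemma \ref{Weighted} applies.
\end{proof}

\begin{lem}\label{Doubling}
If $\cS$ contains a generalised equality of arity at least three, or a doubled matrix, then $\cF$ is CSP-like.
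\end{lem}
\begin{proof}
Joining two copies of a generalised equality along all but two arguments gives a doubled matrix. So let $f\in\cS$ be a doubled matrix, viewed as a $4\times4$ matrix with rows indexed by $(x_1,x_2)$. Then $ff^\top$ is invertible on the coordinates with $x_1+x_2=\alpha$ and is zero elsewhere. Some power of it is the projection $\delta_{0\alpha0\alpha}+\delta_{1\bar\alpha1\bar\alpha}$. Joining two copies of this along their second and fourth arguments gives $\EQ_4$, and hence every $\EQ_{2m}$.

Any $m$ uses of $\Delta_1\otimes\Delta_1$ can be replaced by one use attached to $\EQ_{2m+2}$. Since $\Delta_1\otimes\Delta_1=I-\Delta_0\otimes\Delta_0$, linearity puts it in $\cS$. Lemma \ref{Root} then gives $\Delta_1\in\cS$.

Let $\cD$ be the set of functions $g$ such that $\sum_xg(x)\,\delta_x\otimes\delta_x\in\cS$. The equalities of even arity and the constants give $\cD$ the closure properties of Lemma \ref{Weighted}. They also simulate any formula over a finite subset of $\cD$. So Theorem \ref{Faben} and Lemma \ref{Weighted} give $\cD\subseteq\cP$ or $\cD\subseteq\cA$.

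The summand of every Holant instance over $\cS$ belongs to $\cD$: replace each variable by a copy of $\EQ_4$ with two arguments left free. In particular the pointwise square of each $f\in\cS$ is in $\cD$, so $f$ has affine support.

\begin{description}
\item[$\cD\subseteq\cA$] Let $\Lambda$ be the set of non-constant affine functions $\FF_2^3\to\FF_2$. For a cube $\varphi$ of $f\in\cS$, let $\nu(\varphi)\in\FF_2^\Lambda$ record the parity of the number of times each member of $\Lambda$ appears among the $\varphi_i$.

Suppose that cubes $\varphi^j$ of functions $f_j\in\cS$ satisfy $\sum_j\nu(\varphi^j)=0$. Label the $i$th argument of $f_j$ by $\varphi^j_i$. Join arguments with equal non-constant labels in pairs, and apply the appropriate constant to each remaining argument. The labels define a cube $\psi$ of the summand $W$ of this instance. By Lemma \ref{Cubes},
\[
\prod_j\kappa(f_j,\varphi^j)=\kappa(W,\psi)=1.
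\]
So $\nu(\varphi)\mapsto\kappa(f,\varphi)$ defines a homomorphism from a subspace of $\FF_2^\Lambda$ to $\{\pm1\}$. An extension of it to $\FF_2^\Lambda$ supplies the map $\chi$, and (iii) holds with $T=I$.

\item[$\cD\subseteq\cP$] Let $f\in\cS$ be non-zero. Its support is that of a member of $\cP$. So its non-constant arguments fall into blocks, each determined by one free bit, and $f$ is a nowhere-zero function of these bits. If $f\notin\cP$, we can fix all arguments outside two blocks and obtain a matrix $M$ in two bits whose cross ratio is not $1$.

Arrange four copies of this function in a cycle, joining corresponding blocks. In terms of four free bits the summand is $M(x,y)M(x,y')M(x',y')M(x',y)$. Its cross ratio in $x,y$ is that of $M$, so it is not in $\cP$. This contradiction shows that $\cS\subseteq\cP$, and (ii) holds with $T=I$.\qedhere
\end{description}
\end{proof}

If $u\in\cS$ is a unary function independent of $\Delta_0$, the \textbf{dual basis} $b_0,b_1$ is given by $\Delta_0\cdot b_0=u\cdot b_1=1$ and $\Delta_0\cdot b_1=u\cdot b_0=0$. In these coordinates, applying $\Delta_0$ or $u$ fixes an argument to $0$ or $1$ respectively. The vector $b_1$ is a multiple of $\Delta_1$.

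\begin{lem}\label{TwoUnaries}
Suppose that $\cS$ contains a unary $u$ independent of $\Delta_0$, and that $\cF$ is not CSP-like. Then $\cS$ contains no function of GHZ type. If also $\cF\not\subseteq\cT$, then $\cS$ contains a function of W type.
\end{lem}
\begin{proof}
Suppose that, in the dual basis, some $f\in\cS$ is a generalised equality of arity at least three or a doubled matrix. Fixing all but the first argument suitably gives $b_1$, so $\Delta_1\in\cS$. If $u$ is a multiple of $\Delta_1$, the dual basis is the standard basis up to scaling, and Lemma \ref{Doubling} applies. Otherwise $\Delta_1$ is orthogonal to neither $b_0$ nor $b_1$. Applying it to all but the first three arguments gives GHZ type, with basis $b_0,b_1$ in the first argument, and Lemma \ref{GHZ} applies. So there is no such $f$.

Now suppose $f\in\cS$ has GHZ type. By Lemma \ref{GHZ}, each of $\Delta_0$ and $u$ is orthogonal to a vector in each of its three bases. All three are therefore the dual basis, up to order and scaling. This makes $f$ a generalised equality in that basis, which we have excluded.

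Finally, take a member of $\cS\setminus\cT$ of least arity. By Lemma \ref{Minimal}(b), used in the dual basis, it is ternary. By Lemma \ref{Ternary} it has W type.
\end{proof}

We turn to odd $p$, where we use two calculations. If $a_{12},a_{13},a_{23}$ are non-zero, there are $r_i\in K$ with $r_ir_j=a_{ij}$, and
\begin{equation}\label{EvenTernary}
\delta_{000}+a_{12}\delta_{110}+a_{13}\delta_{101}+a_{23}\delta_{011}
=\tfrac12\bigotimes_{i=1}^3(1,r_i)+\tfrac12\bigotimes_{i=1}^3(1,-r_i).
\end{equation}
This has GHZ type, and none of its basis vectors is orthogonal to $\Delta_0$.

Next, let $f=A_0\otimes c_0+A_1\otimes c_1$, with $A_0,A_1$ matrices and $c_0,c_1$ a basis. The \textbf{triangle} of $f$ joins three copies in a cycle along their first two arguments. Its coordinates in the basis $c_0,c_1$ are $\tr(A_xA_yA_z)$. If $A_0,A_1$ are simultaneously conjugate to $\mat1000$ and $\mat0a{a'}0$ with $aa'\neq0$, these coordinates are given by \eqref{EvenTernary} with every $a_{ij}=aa'$.

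\begin{lem}\label{OddOne}
Let $p$ be odd, and suppose every unary function in $\cS$ is a multiple of $\Delta_0$. Then $\cF\subseteq\cT$ or $\cF$ is CSP-like.
\end{lem}
\begin{proof}
Suppose that neither holds. Take $f\in\cS\setminus\cT$ of least arity $n\geq3$. By Lemma \ref{Root} we can scale it so that $f(\zero)=1$. Every member of $\cS$ vanishes at the points $\ee_i$. Every ternary member also vanishes at $111$, as we see by joining two of its arguments.

Put $a_{ij}=f(\ee_i+\ee_j)$. Suppose $a_{12}a_{23}\neq0$, and fix all but the first three arguments to $0$. If $a_{13}\neq0$ we obtain \eqref{EvenTernary}. If $a_{13}=0$, the triangle along the first and third arguments has the form \eqref{EvenTernary}. Both contradict Lemma \ref{GHZ}. Hence the pairs with $a_{ij}\neq0$ form a matching.

Let $g$ be the tensor product of $\diag(1,a_{ij})$ on these pairs and $\Delta_0$ on the other arguments. A member of $\cT$ which is non-zero at $\zero$ and vanishes at each $\ee_i$ is a multiple of a product of this kind. It is thus determined, within $\cT$, by its values at weight at most two. By minimality of $n$, the functions $f$ and $g$ agree whenever some argument is $0$. So $f=g+c\delta_{\one}$ with $c\neq0$. We have $n\geq4$, since for $n=3$ both $f$ and $g$ vanish at $111$.

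If the matching is empty, $f$ is a generalised equality. Otherwise write $g=\diag(1,a_{12})\otimes g'$ with $a_{12}\ne0$. The matrix $\diag(1,a_{12})$ is a restriction of $f$, so its inverse is in $G$. Joining the first two arguments of $f$ through the inverse gives $2g'+(c/a_{12})\delta_{\one}$, which is in $\cT$ by minimality. If $n\geq5$ this agrees with $2g'$ at weight at most two and differs from it, which is impossible. So $n=4$, and $f$ is a doubled matrix with $\det N=c$. In both cases Lemma \ref{Doubling} gives a contradiction.
\end{proof}

\begin{lem}\label{OddTwo}
Let $p$ be odd, and suppose $\cS$ has two independent unary functions. If $\cF\not\subseteq\cT$ and $\cF$ is not CSP-like, then $\cF$ satisfies (iv).
\end{lem}
\begin{proof}
By Lemma \ref{TwoUnaries}, $\cS$ has no member of GHZ type and has a member of W type. Write any member of W type as
\[
M\otimes w_3+N\otimes v_3,\qquad M=v_1w_2^\top+w_1v_2^\top,\quad N=w_1w_2^\top .
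\]
Then $\det(M+tN)$ is a non-zero constant. Some unary $u\in\cS$ has $u\cdot w_3\neq0$. Applying it gives a matrix $M_u=(u\cdot w_3)M+(u\cdot v_3)N$ in $G$, which maps $w_2^\perp$ to the line $Kw_1$. By symmetry, $w_j^\perp$ and $Kw_i$ are in the same $G$-orbit whenever $i\neq j$. So all six lines are in one orbit.

Suppose $g\in G$ has $w_2\cdot gw_1\neq0$. Attaching $g$ to the first argument replaces $M,N$ by $gM,gN$, and $gN$ has rank one and non-zero trace. After scaling and simultaneous conjugation, $gN=\diag(1,0)$. Constancy of the determinant makes the lower right entry of $gM$ zero. We may subtract a multiple of $gN$ from $gM$, at the cost of changing $v_3$, and so make it antidiagonal. The triangle then has GHZ type, a contradiction.

Hence $gw_1\in w_2^\perp$ for every $g\in G$, and the orbit is a single line $Kw$. We may take the centre to be $(w,w,w)$, where $w$ is isotropic and $Kw$ is fixed by $G$. In particular $w^\top gw=0$ for $g\in G$. Both coordinates of $w$ are non-zero. Moreover $\tr(M_u^{-1}N)=0$ and $\tr(M_u^{-1}M)=2/(u\cdot w)$. So joining the first two arguments through $M_u^{-1}$ shows that $w\in\cS$.

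Let $w'$ be the isotropic vector with $w\cdot w'=1$, and let $T$ have columns $w,w'$. Then $T^\top T=\mat0110$, and applying $w$ to an argument of $f$ fixes that argument of $f_T$ to $1$. It is therefore enough to write each non-zero $f\in\cS$ as a tensor product of functions which vanish when $w$ is applied to any two arguments. There are two cases.

\begin{description}
\item[$\cS$ has a unary $u'$ outside $K\Delta_0\cup Kw$] The matrices $M_{\Delta_0}$ and $M_{u'}$ are non-zero multiples of $M+sN$ and $M+s'N$, with $s\neq s'$. So $G$ contains the unipotent matrix $I+(s'-s)(M+sN)^{-1}N\neq I$. It fixes only the line $Kw$, and moves $K\Delta_0$ through $p$ lines. Together with $w$, this gives at least four pairwise independent unary functions in $\cS$.

Take arguments $i\neq j$ of $f$. Let $H(z)$ be the matrix obtained by applying a vector $z_l$ to each other argument $l$. The polynomial $\det H(z)\cdot w^\top H(z)w$ is homogeneous of degree three in each $z_l$. It vanishes whenever all the $z_l$ are in $\cS$, so it vanishes identically. Thus one of its two factors is identically zero.

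We finish with a criterion from \cite{SV10}. Let $P(t)=\sum_xf(x)\prod_lt_l^{x_l}$. Its irreducible factors have disjoint sets of variables, so they give a tensor factorisation of $f$, with a factor $\Delta_0$ for each absent variable. At $z_l=(1,t_l)$ we have $\det H=P\,\partial_i\partial_jP-\partial_iP\,\partial_jP$. Suppose $t_i$ and $t_j$ occur in the same irreducible factor $P_1$. If $\det H$ were zero, $P_1$ would divide $\partial_iP_1\,\partial_jP_1$, which is impossible by degree. So $w^\top Hw$ is identically zero, and the factor corresponding to $P_1$ vanishes when $w$ is applied at $i$ and $j$.

\item[Every unary in $\cS$ lies in $K\Delta_0\cup Kw$] Now $G$ fixes $K\Delta_0$. Being closed under transposition, it also fixes $K\Delta_1$. As it fixes three lines, it consists of scalar matrices. Since $\Delta_1\notin\cS$, Lemma \ref{Root} lets us scale each non-zero member of $\cS$ to have value $1$ at $\zero$. In this case a restriction will mean fixing arguments to $0$.

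A ternary member outside $\cT$ has W type. We showed that its centre is given by an isotropic vector of $\cS$, so it is $(w,w,w)$. Its three binary restrictions are invertible, so they equal $I$. Its value at $111$ is then determined, because applying $w$ to two arguments gives zero. So there is exactly one such function, which we call $E_3$.

A ternary member of $\cT$ has at most one invertible binary restriction. Its value at $111$ is the product of its values at $\ee_i+\ee_j$ and $\ee_l$, where $\{i,j\}$ is that pair if it exists, and is any pair if not. Hence ternary members of $\cS$ are determined by their values at weight at most two.

The same is true at every arity $n$, by induction. Two members which agree at weight at most two agree, by restriction, everywhere except perhaps at $\one$. Applying $w$ to $n-3$ arguments gives ternary members which agree except perhaps at $111$. These are equal, so the original functions agree at $\one$ as well.

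Let $E_2=I$, and for $m>3$ let $E_m$ be a tree of $m-2$ copies of $E_3$. Then $E_m(\zero)=1$ and every binary restriction of $E_m$ is $I$. Applying $w$ to one argument of $E_3$ gives a multiple of $w\otimes w$. So applying it to one argument of $E_m$ gives a multiple of $w^{\otimes(m-1)}$, and applying it to two gives zero.

Now take $f\in\cS$ with $f(\zero)=1$. Write $i\sim j$ if $i=j$ or the restriction of $f$ to $i,j$ is invertible. This is an equivalence relation, since a ternary member with two invertible restrictions is $E_3$. Let $g\in\cS$ be the tensor product of $E_m$ on each class of size $m\geq2$ and the unary restriction of $f$ on each singleton class. Then $f$ and $g$ agree at weight at most two, so $f=g$.\qedhere
\end{description}
\end{proof}

\begin{lem}\label{CharTwo}
If $p=2$, then $\cF\subseteq\cM$ or $\cF$ is CSP-like.
\end{lem}
\begin{proof}
Suppose that neither holds. All functions in this proof are $\FF_2$-valued. Define
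\[
q(h)=\sum_{\{x,\bar x\}}h(x)h(\bar x),\qquad B(h,h')=\sum_xh(x)h'(\bar x),
\]
where the first sum is over unordered pairs. Then $q(h+h')=q(h)+q(h')+B(h,h')$. If $g\in\cM$ has arity at least three, then $q(g)=0$. For $q(g)$ counts partitions of all the arguments into members of $\cE$, where a partition with $r\geq2$ parts is counted $2^{r-1}$ times.

Take $f\in\cF\setminus\cM$ and any point $z$ in its support. Choosing first the singletons and then the pairs of $\cE$, we find a member of $\cM$ with base point $z$ which agrees with $f$ within distance two of $z$. Take a nearest point at which they differ, and fix the arguments on which it agrees with $z$. Writing $z$ again for the shortened point, we obtain a restriction of $f$ of the form
\begin{equation}\label{Defect}
h=g+\delta_{\bar z},\qquad g\in\cM\text{ with base point }z,
\end{equation}
of arity $m\geq3$. It has $q(h)=q(g)+g(z)=1$.

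\begin{description}
\item[$\Delta_1\in\cS$] Here $h\in\cS$. For a ternary function, $q$ is the coefficient of $st$ in the form of Lemma \ref{Ternary}, and in characteristic two $q=1$ makes the roots distinct. So by Lemma \ref{TwoUnaries} no ternary member of $\cS$ has $q=1$. In particular $m\geq4$.

Put $M_y=h(\cdot,\cdot,y)$. Join two copies of $h$ along each argument $l\geq3$ through $\diag(s_l,t_l)$. This gives $N=\sum_y\pi_y\,M_y\otimes M_y$, where $\pi_y=\prod_ls_l^{1-y_l}t_l^{y_l}$. Since $q(M_y\otimes M_y)=0$,
\[
q(N)=\sum_{\{y,y'\},\ y\neq y'}\pi_y\pi_{y'}B(M_y,M_{y'})^2 .
\]
The coefficient of $\prod_ls_lt_l$ is $q(h)^2=1$, and the polynomial is homogeneous of degree two in each pair $(s_l,t_l)$. So it is non-zero for some choice of these pairs from $(1,0),(0,1),(1,1)$. The corresponding matrices are in $\cS$, so we have $N\in\cS$ of arity four with $q(N)=1$.

Applying $(1,1)$ to the first argument of $N$ gives a ternary function with $q=B(N(0,\cdot),N(1,\cdot))=q(N)=1$. So $(1,1)\notin\cS$, and no two points of the support of $N$ are adjacent. Nor are two at distance three. If they were, the ternary restriction containing them, having $q=0$, would have a further support point, and this would be adjacent to one of them. So the support lies in one parity class. That class consists of four complementary pairs, and an odd number of these pairs lie wholly in the support.

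Splitting the arguments two against two makes $N$ a $4\times4$ matrix, in which the parity class forms two $2\times2$ blocks. Each block consists of two of the complementary pairs, and the three splits give the three ways of grouping the pairs. The determinants of the blocks sum to $q(N)=1$.

If three pairs are full, group two of them, to get a block of ones. If one pair is full, group two of the others which contain equally many support points. This gives a block which is zero or has just one full row or column. In each case the block $C$ is singular and satisfies $CC^\top=0$ or $C^\top C=0$, and the other block is invertible. So $NN^\top$ or $N^\top N$ is a doubled matrix, contradicting Lemma \ref{Doubling}.

\item[$\Delta_1\notin\cS$] By Lemma \ref{Root}, no non-zero member of $\cS$ vanishes at $\zero$. Take $z=\zero$ in \eqref{Defect}, so that $h\in\cS$. Let $\cE$ be the family defining $g$.

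If $\{i,j\}\in\cE$, fixing the other arguments of $h$ to $0$ gives an invertible matrix $M$. Neither $MM^\top$ nor $M^\top M$ vanishes at $00$, so $M=I$ and $\{i\},\{j\}\notin\cE$.

Suppose $\{1,2\},\{2,3\}\in\cE$ and $\{1,3\}\notin\cE$. Fixing the other arguments to $0$ gives $\delta_{000}+\delta_{110}+\delta_{011}+c\delta_{111}$ for some $c$. Joining two copies along their first two arguments gives $\mat0cc{1+c}$, which is non-zero and vanishes at $00$. So the pairs in $\cE$ form disjoint cliques. A complete graph of even order has an odd number of perfect matchings. Hence $g$ is a tensor product of copies of $\Delta_0$, copies of $(1,1)$, and indicators of even weight of arity at least two.

If $g$ has a factor $(1,1)$, then $(1,1)\in\cS$, and we apply it to that argument of $h$. If $g$ has an even-weight factor, we join two of the arguments of that factor in $h$. Either operation annihilates $g$ and leaves $\delta_{\one}\in\cS$, of positive arity, which is impossible. So $g=\delta_{\zero}$ and $h=\EQ_m$, contradicting Lemma \ref{Doubling}.\qedhere
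\end{description}
\end{proof}

We now drop the standing assumptions and collect the results.

\begin{thm}\label{HolantThm}
Let $k\geq2$ and let $\cF$ be a finite set of $\ZZ_k$-valued Boolean functions. Suppose that for each prime $p\mid k$ some unary gadget $u$ over $\cF$ has $u(0)^2+u(1)^2\not\equiv0\pmod p$; this holds, for example, if $\cF$ contains a constant. If $\cF$ is $p$-easy for every prime $p\mid k$, then $\Hol(\cF)$ is in FP. Otherwise it is $\#_p$P-hard for each prime $p\mid k$ for which $\cF$ is not $p$-easy.
\end{thm}
\begin{proof}
The first part is Theorem \ref{Algorithm}. The value modulo $k$ determines the value modulo $p$. So if $\Hol(\cF)$ is not $\#_p$P-hard, the reduction of $\cF$ modulo $p$ satisfies the assumptions made at the start of this section. It is then $p$-easy, by Lemmas \ref{OddOne} and \ref{OddTwo} for odd $p$ and by Lemma \ref{CharTwo} for $p=2$.
\end{proof}

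For three or more occurrences we need one further lemma. Its counterpart over $\mathbb{C}$ is in \cite{CLX14}.

\begin{lem}\label{Three}
Let $\cF$ be a finite $\FF_p$-valued set which contains a non-isotropic unary function and a function that is not a product of unary functions. Then $\#_p\SAT_3(\cF\cup\{\EQ_3\})$ reduces to $\#_p\SAT_3(\cF)$.
\end{lem}
\begin{proof}
It suffices to obtain an invertible matrix as a gadget. A power of it is $\EQ_2$, and three copies of $\EQ_2$ sharing one variable simulate $\EQ_3$. As before, compute gadgets in an orthonormal basis in which the given unary function is a multiple of $\Delta_0$.

Let $f$ be the given function which is not a product. Take a point of least weight, other than $\zero$, in its support, and apply $\Delta_0$ at its zeros. This gives $a\delta_{\zero}+b\delta_{\one}$ with $b\neq0$, of some arity $m\geq1$. If $m\geq2$, joining two copies along $m-1$ arguments gives $\diag(a^2,b^2)$. We are done unless $a=0$. In that case the argument of Lemma \ref{Root}, which respects the bound on occurrences, allows us to add $\Delta_1$ to $\cF$. If $m=1$ we have a second unary function directly.

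So we may assume that there is a unary gadget $u$ independent of $\Delta_0$. Since $f$ is not a product, Lemma \ref{Minimal}(a) applies to one of its arguments in the dual basis. It gives a gadget $r\otimes\delta_y+r'\otimes\delta_{\bar y}$. If $y$ has length one, this is an invertible matrix. Otherwise, fixing all arguments except the last yields both $b_0$ and $b_1$, and hence $\Delta_1$. Repeat the construction with $u=\Delta_1$, so that the dual basis is the standard one. Joining two copies along all arguments except the first gives the invertible matrix $rr^\top+r'r'^\top$.
\end{proof}

\begin{thm}\label{Main}
Let $k\geq2$ and $d\geq2$, and let $\cF$ be a finite set of $\ZZ_k$-valued Boolean functions. Suppose that $k$ is odd or that $\cF$ contains $\Delta_0$ or $\Delta_1$. For a prime $p\mid k$, consider the following condition.
\begin{itemize}
\item For $d=2$: the set $\cF\cup\{\EQ_1\}$ is $p$-easy.
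\item For $d\geq3$: modulo $p$, either $\cF\subseteq\cP$ or $\cF\subseteq\cA$.
\end{itemize}
If the condition holds for every prime $p\mid k$, then $\#_k\SAT_d(\cF)$ is in FP. Otherwise it is $\#_p$P-hard for each prime $p\mid k$ at which the condition fails.
\end{thm}
\begin{proof}
The function $\EQ_1$ can be added to $\cF$ at no cost. It is non-isotropic modulo every odd prime, and a constant is non-isotropic modulo every prime. So $\cF\cup\{\EQ_1\}$ contains a non-isotropic unary function modulo each $p\mid k$.
\begin{description}
\item[$d=2$] This is Theorem \ref{HolantThm} for $\cF\cup\{\EQ_1\}$.
\item[$d\geq3$] Let $\cF'=\cF\cup\{\EQ_1,\EQ_3\}$. Any $\cF$-formula can be written as an instance of $\Hol(\cF')$. The equalities lie in $\cP\cap\cA$, so the condition makes $\cF'$ $p$-easy with $T=I$. If it holds for all $p\mid k$, Theorem \ref{Algorithm} gives the algorithm.

Suppose it fails at $p$. Then modulo $p$ some member of $\cF$ is not a product of unary functions. By Lemma \ref{Three}, $\Hol(\cF')$ modulo $p$ reduces to $\#_k\SAT_3(\cF)$. If it were not $\#_p$P-hard, we could apply Lemma \ref{GHZ} to $\EQ_3$, with $u=\EQ_1$ and $T=I$. That would give $\cF\subseteq\cP$ or $\cF\subseteq\cA$ modulo $p$.\qedhere
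\end{description}
\end{proof}

For relations, the condition for $d\geq3$ says just that they are all affine. So for odd $k$ the hard cases of \cite{Fab08} are already hard with three occurrences. The next example shows how different two occurrences are.

\begin{ex}\label{NAE}
Let $\NAE$ be the ternary relation which excludes only $000$ and $111$, and let $k>1$ be odd. Then $\#_k\SAT_2(\{\NAE\})$ is in FP if $k$ is a power of $5$. It is $\#_p$P-hard for every prime $p\neq5$ dividing $k$.
\end{ex}
\begin{proof}
For $p\geq5$ take $\rho\in K$ with $\rho^2=-1/3$, and let $T$ have columns $c_\pm=\frac12(1\pm\rho,1\mp\rho)$. Then
\[
\NAE=3(c_+^{\otimes3}+c_-^{\otimes3}),\qquad \EQ_1=c_++c_-,\qquad \EQ_1\cdot c_\pm=1,\qquad T^\top T=\tfrac13\mat1221 .
\]
Modulo $5$ the last matrix is $\frac13\,2^x2^y(-1)^{xy}\in\cA$, so (iii) holds. For $p\geq7$ its cross ratio $1/4$ is not $\pm1$. It is then in neither $\cP$ nor $\cA$, and Lemma \ref{GHZ} gives hardness.

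The triangle of $\NAE$ takes the value $4$ at $000$ and $111$ and the value $3$ elsewhere. Modulo $3$ it is $\EQ_3$. Since $\NAE$ is not affine, Lemma \ref{GHZ} with $T=I$ gives hardness for $p=3$.
\end{proof}

Finally, the hypothesis for even $k$ cannot simply be deleted from Theorem \ref{Main}, even if one allows for Faben's exception of relations closed under complement.

\begin{ex}\label{EvenEx}
Let $d\ge3$ and $n>2d$, and let $R$ be the relation $x_1x_2+x_3+\cdots+x_n=0$ over $\FF_2$. It is neither affine nor closed under complement. A formula with $m\geq1$ constraints and at most $d$ occurrences of each variable has more than $2m$ variables. Its summand is a polynomial over $\FF_2$ of degree at most $2m$, so its value is even. Thus $\#_2\SAT_d(\{R\})$ is trivial.
\end{ex}

\end{document}
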